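# A nearly linear time algorithm for the marginal likelihood of TC, DC and SS kernels with arbitrary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based system identification requires many evaluations of the marginal likelihood. For an impulse response of length $T$ and a general input, the direct algorithms in use need $O(T^3)$ operations per evaluation, even when the inverse kernel has a closed form Cholesky factor. We show that, for every input and every exponentially convex locally stationary kernel, the evaluation reduces to the factorization of a banded matrix in the frequency domain. These kernels include the stable spline (SS) kernel and the tuned-correlated (TC) and diagonal-correlated (DC) kernels of all orders. After an FFT preprocessing of the $N$ samples, the log-likelihood and the estimate are obtained within $\varepsilon$ in $O(TL^2\log^2T)$ operations on $O(L)$-bit numbers. Here $L=\log(NT\Gamma/\varepsilon)$, and $\Gamma$ bounds the data, the variances and the inverse noise variance. For TC and DC kernels of bounded order, with hyperparameters in a box whose range is controlled by $\Gamma$, we also minimize the negative log-likelihood globally, within $\varepsilon$, in $(N+T)L^{O(1)}$ bit operations. Finally, in exact arithmetic and after an initialization, such a minimizer and its one-step prediction can be updated in $L^{O(1)}$ operations per sample.

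## 1 Introduction

Prediction error methods (PEM) fit a linear system within a parametric class whose order must be selected from the data. Kernel-based methods replace this discrete choice with a Gaussian prior on the impulse response [9, 17]. Its covariance, the kernel, describes decay and smoothness through a few hyperparameters, which are tuned by marginal likelihood.

The standard choices are the tuned-correlated (TC), diagonal-correlated (DC) and stable spline (SS) kernels. Using the filter-based construction of [14], Zorzi [25] extended TC and DC to any order and merged the orders up to two into the generalized-correlated (GC) kernel. All these kernels are exponentially convex locally stationary (ECLS), that is, they are stationary covariances multiplied by an exponential envelope [6, 25, 26].

Tuning dominates the cost. With an impulse response of length $T$, the algorithms of [3, 8] factor a dense matrix at each evaluation, in $O(T^3)$ operations. The closed form expressions of [25] avoid factoring the kernel, but this dense factorization remains. Faster algorithms exist for inputs made of a few polynomial or exponential terms [7, 21] and for periodic inputs [20]. As observed in [25], prescribing the input excludes data collected in feedback.

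For general inputs there are Krylov methods with randomized trace estimation [5, 16], whose error bounds depend on conditioning or on eigenvalue decay. Closest in spirit to our work is a hierarchical implementation for frequency response models, reviewed in [21, Section 2.4]. It costs $O(r^2N\log^2N)$ for $N$ samples, in terms of an off-diagonal rank $r$. We know of no earlier bound that is nearly linear uniformly over inputs and hyperparameters.

This paper proves such a bound. Let $L=\log(NT\Gamma/\varepsilon)$, where $\varepsilon$ is the accuracy and $\Gamma$ bounds the magnitudes involved (Assumption 1).

1. For every input and every ECLS kernel, one evaluation costs $O(TL^2\log^2T)$ operations on $O(L)$-bit numbers, after an FFT preprocessing (Theorem 4.2). No excitation condition and no closed form factorization are needed.
2. For TC and DC kernels up to a fixed order, including GC, the nonconvex tuning problem over a box can be solved globally, within $\varepsilon$, in nearly linear time (Theorem 5.1).
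3. In exact arithmetic, the same tuning can be repeated at every sample, together with the one-step prediction, in $L^{O(1)}$ operations per sample after an initialization (Theorem 6.1).

The obstacle is that the regression matrix is invariant under a time shift, while the kernel is invariant only up to its decay factor. The regularized normal matrix therefore generally lacks the low displacement rank used by fast Toeplitz solvers. What survives is the low off-diagonal rank in the Fourier basis, known for Toeplitz matrices from [2, 4, 15]. We establish it for exponential windows, uniformly in the decay rate. We also borrow exponential sums for Cauchy kernels [24], banded embeddings of semiseparable matrices [1], and a block schedule in the style of zero-delay convolution [12].

Section 2 states the problem, and Section 3 studies exponential windows. Section 4 derives the banded representation and the evaluation algorithm. Sections 5 and 6 treat the global search and the recursive extension. Section 7 concludes.

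*Notation.* Calligraphic letters denote infinite matrices, and $\mathcal S$ is the lower shift. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{Tpl}(v)$ for the lower triangular Toeplitz matrix with first column $v$. An *operation* is an arithmetic operation, a comparison, a square root, an exponential or a logarithm.

## 2 Kernel-based PEM method

We study the model
$$y(t)=\sum_{k=1}^Tg(k)u(t-k)+e(t),\qquad t=1,\dots,N,$$
or $y=Ag+e$ with $[A]_{t,k}=u(t-k)$. The noise is white Gaussian with variance $\sigma^2$, and $g\sim\mathcal N(0,\lambda K)$. The samples $u(1-T),\dots,u(N-1)$ are given. For a system initially at rest, $T=N$ yields the likelihood of the untruncated model. Our results are deterministic statements about the recorded numbers, so they apply equally to closed-loop data.

The negative log-marginal likelihood is
$$\ell=\log\det\Sigma+y^\top\Sigma^{-1}y,\qquad \Sigma=\lambda AKA^\top+\sigma^2I.$$
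Put $\bar K=\lambda K/\sigma^2$, $Q=A^\top A$, $b=A^\top y$ and $P=(I+\bar KQ)^{-1}\bar K$. The posterior mean $\hat g$ and $\ell$ satisfy
$$\hat g=Pb,\qquad \ell=N\log\sigma^2+\log\det(I+\bar KQ)+\frac{y^\top y-b^\top\hat g}{\sigma^2}.\tag{1}$$
Since $0\preceq P\preceq\bar K$ and $(I+\bar KQ)^{-1}=I-PQ$, we have
$$\|(I+\bar KQ)^{-1}\|\le1+\|\bar K\|\,\|Q\|,\tag{2}$$
even if $K$ or $Q$ is singular.

### 2.1 ECLS kernels

A kernel is ECLS if
$$[K]_{t,s}=\theta^{t+s-2}\,w(|t-s|),\qquad 0<\theta\le1,\tag{3}$$
where $w$ is a stationary covariance sequence. In particular $|w(j)|\le w(0)=[K]_{1,1}$. We take $\theta$ and $w(0),\dots,w(T-1)$ as the description of the kernel. The SS kernel has this form [6].

Up to a factor that we absorb into $\lambda$, the DC kernel of order $\delta\ge1$ of [25] is
$$[K]_{t,s}=\sum_{k\ge\max(t,s)}\beta^kh_{k-t}h_{k-s},\qquad \sum_{j\ge0}h_jz^j=\frac1{(1-z)^{\delta-1}(1-\alpha z)},\tag{4}$$
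with $0<\beta<1$ and $0\le\alpha\le1$. It satisfies (3) with $\theta=\sqrt\beta$ and $w(j)=\theta^{j+2}\sum_{k\ge0}\beta^kh_kh_{k+j}$. The value $\alpha=1$ gives the TC kernel of order $\delta$, and the orders $\delta=1,2$ together form the GC family.

**Assumption 1.** We have $T\ge2$ and $0<\varepsilon\le1/2$. A known number $\Gamma\ge2$ bounds $|u(t)|$, $|y(t)|$, $\lambda[K]_{1,1}$, $\sigma^2$ and $\sigma^{-2}$.

Throughout, $L=\log(NT\Gamma/\varepsilon)$. The symbol $\Pi$ denotes a bound of the form $(NT\Gamma)^C$. The constant $C$ may change between occurrences, but never depends on a tolerance.

## 3 Exponential windows in the frequency domain

Let $\Phi_m$ be the unitary Fourier matrix with entries $m^{-1/2}e^{2\pi\mathrm i\omega(t-1)}$. Its rows are indexed by the frequencies $\omega\in\{0,1/m,\dots,1-1/m\}$. For an $m_1\times m_2$ matrix $X$, write $X^\sharp=\Phi_{m_1}X\Phi_{m_2}^*$. If $X$ is circulant, then $X^\sharp$ is diagonal and is computed by one FFT.

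A *window* is an $m_1\times m_2$ matrix whose only nonzero entries are $\theta^{t-1}$ in position $(t,t)$, for $t=1,\dots,d$. Here $0<\theta\le1$ and $0\le d\le\min(m_1,m_2)$.

Split $[0,1)$ into $q$ equal half-open intervals, called *arcs*, and group the coordinates by the arc containing their frequency. A matrix $Y$ has *state dimension* at most $r$ if $z=Yv$ can be computed by
$$\begin{aligned}
f_{j+1}&=W_jf_j+V_jv_j,& f_1&=0,\\
f'_{j-1}&=W'_jf'_j+V'_jv_j,& f'_q&=0,\\
z_j&=D_jv_j+U_jf_j+U'_jf'_j,
\end{aligned}\tag{5}$$
where $j$ indexes the arcs and $f_j,f'_j$ have dimension at most $r$. The coefficient matrices are called *generators*. These are the quasiseparable matrices of [10, 11]. For $q=1$ no states are needed.

We first approximate the sum of a geometric series by few exponentials.

**Lemma 3.1.** *Let $n\ge4$, $0<\zeta\le1/2$, $\Lambda=\log(n/\zeta)$ and $\Omega=\{s:\operatorname{Re}s\ge0,\ \operatorname{dist}(s,\mathbb Z)\ge1/8\}$. There are $O(\Lambda\log(n\Lambda))$ explicit nodes $s_l\in\Omega$ and weights $|p_l|=O(n\Lambda)$ such that*
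$$\left|\frac1{1-e^{2\pi\mathrm iz}}-1-\sum_lp_l\frac{e^{2\pi\mathrm is_lz}}{e^{2\pi\mathrm is_l}-1}\right|\le\frac\zeta2$$
*whenever $1/n\le\operatorname{Re}z\le1-1/n$ and $\operatorname{Im}z\ge0$.*

*Proof.* Let $\varphi(s)=e^{2\pi\mathrm isz}/(e^{2\pi\mathrm is}-1)$. On $\Omega$, the modulus of the denominator is at least a constant times $\max(1,e^{-2\pi\operatorname{Im}s})$. Treating the two signs of $\operatorname{Im}s$ separately gives
$$|\varphi(s)|\le C\exp\big(-2\pi|\operatorname{Im}s|/n-2\pi\operatorname{Re}s\operatorname{Im}z\big),\qquad s\in\Omega.\tag{6}$$

Integrate $\varphi$ along the rays $s=\frac12+\varrho e^{\pm\mathrm i\pi/4}$, $\varrho\ge0$, inwards on the upper ray and outwards on the lower. If $\operatorname{Im}z>0$, then (6) lets us close the contour by vertical segments at large half-integers. The residue theorem shows that the integral equals
$$\sum_{k\ge1}e^{2\pi\mathrm ikz}=(1-e^{2\pi\mathrm iz})^{-1}-1.$$
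Dominated convergence extends the last expression to $\operatorname{Im}z=0$. By (6), stopping the rays at $\varrho=O(n\Lambda)$ changes the integral by at most $\zeta/4$.

A point of the rays has distance at least $\max(\varrho,\frac12)/\sqrt2\ge(1+\varrho)/(3\sqrt2)$ from $\mathbb Z$. Hence the disc of radius $(1+\varrho)/10$ around it lies in $\Omega$. Cut the rays where $1+\varrho$ is a power of $1.1$. This gives $O(\log(n\Lambda))$ segments, and $|\varphi|\le C$ on the disc centered at the midpoint of each segment with radius equal to its length.

By Cauchy's estimates, on each segment $\varphi$ is within $2C2^{-k}$ of a polynomial of degree less than $k$. Fejér's quadrature rule at $k$ Chebyshev points is exact for such polynomials and has explicit positive weights. Its total error over the segments is therefore $O(n\Lambda2^{-k})$. This is at most $\zeta/4$ for some $k=O(\Lambda)$. ∎

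**Proposition 3.1.** *Let $n,\zeta,\Lambda$ be as above, and let $q\le m_1,m_2\le n$ all be powers of two. For every $m_1\times m_2$ window $E$ there is a matrix $\tilde E$ with $\|E^\sharp-\tilde E\|\le\zeta$ and state dimension*
$$r=O(\Lambda\log(n\Lambda)).$$
*Its generators have explicit entries of size $O(n\Lambda)$, and $W_j,W_j'$ are diagonal contractions. The bounds do not depend on $\theta$ or $d$.*

*Proof.* Put $z=\omega-\omega'-\mathrm i(\log\theta)/(2\pi)$. For $\omega\neq\omega'$,
$$\sqrt{m_1m_2}\,[E^\sharp]_{\omega,\omega'}=\sum_{t=0}^{d-1}e^{2\pi\mathrm itz}=\frac{1-e^{2\pi\mathrm idz}}{1-e^{2\pi\mathrm iz}},\tag{7}$$
while for $\omega=\omega'$ the sum is $\sum_{t<d}\theta^t$. We keep the diagonal blocks exact.

Let $\omega$ lie in arc $j$ and $\omega'$ in arc $k<j$. Lemma 3.1 applies to $z$. Since $|1-e^{2\pi\mathrm idz}|\le2$, it approximates (7) within $\zeta$ by $r$ exponentials in $\omega-\omega'$, with exponents $s\in\{0,d,s_l,s_l+d\}$. Each term has one of the forms
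$$c\,e^{2\pi\mathrm is(\omega-\omega')}\quad(\operatorname{Im}s\ge0),\qquad c\,e^{2\pi\mathrm is(\omega-1)}e^{-2\pi\mathrm is\omega'}\quad(\operatorname{Im}s<0).$$
Here $|c|=O(n\Lambda)$, by $|\theta^s|\le1$ and the lower bound on the denominator of $\varphi$.

For a term of the first form, write
$$\omega-\omega'=\Big(\omega-\frac{j-1}q\Big)+\frac{j-k-1}q+\Big(\frac kq-\omega'\Big).$$
The three summands are nonnegative. So the term is produced by a scalar forward state with transition $e^{2\pi\mathrm is/q}$, and all three exponential factors have modulus at most one. A term of the second form is produced by a scalar state with transition $1$, and its exponential factors also have modulus at most one.

The upper triangular part is obtained by applying this construction to the window $E^\top$ and taking adjoints. Every entry has error at most $\zeta/\sqrt{m_1m_2}$, so the Frobenius error is at most $\zeta$. ∎

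## 4 Efficient evaluation of the marginal likelihood

We now express $\bar KQ$ through circulants and windows. Extend the given input by zero, and consider the rows $[u(t-1)\ \dots\ u(t-T)]$ for all $t\in\mathbb Z$. Their Gram matrix $Q_0$ is Toeplitz, with entries given by the autocorrelation of $u$. Let $A_-$ collect the rows $t=1-T,\dots,0$, and $A_+$ the rows $t=N+1,\dots,N+T$. Both are $T\times T$ Toeplitz matrices, and
$$Q=Q_0-A_-^\top A_--A_+^\top A_+.$$

Let $n$ be the power of two with $2T\le n<4T$. Embed $Q_0$, $A_\pm$ and $[\lambda w(|t-s|)/\sigma^2]$ as leading blocks of $n\times n$ circulants $C_0$, $C_\pm$ and $C_K$, setting the unused entries to zero. These circulants have norm at most $\Pi$. Let $E_\theta$ be the $n\times n$ window with rate $\theta$ and $d=T$. Then
$$\bar K\oplus0=E_\theta C_KE_\theta,\qquad Q\oplus0=E_1\big(C_0-C_-^\top E_1C_--C_+^\top E_1C_+\big)E_1.\tag{8}$$
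Denote their product by $X=\bar KQ\oplus0$. The input and the stationary part of the kernel appear only in the circulants, which the Fourier transform makes diagonal.

**Theorem 4.1.** *Under Assumption 1, for every input and every ECLS kernel there is a square matrix $B$ of size $O(T)$, computable from (8) in $O(TL\log T)$ operations, such that:*

1. *after a symmetric permutation, $B$ has bandwidth $O(L\log T)$;*
2. *$\|B\|$ and $\|B^{-1}\|$ are at most $e^{O(L)}$;*
3. *$\log|\det B|$ is within $\varepsilon$ of $\log\det(I+\bar KQ)$;*
4. *the leading $n\times n$ block of $B^{-1}$ is within $\varepsilon$ of $(I+X^\sharp)^{-1}$.*

*Proof.* Fix a tolerance $\zeta$, and let $r$ be as in Proposition 3.1. Let $q$ be the largest power of two not exceeding $\max(1,n/r)$. Transform (8) and replace each window by its approximation. The resulting product $\tilde X$ satisfies $\|\tilde X-X^\sharp\|\le\Pi\zeta$, because the number of factors is bounded. By (2),
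$$I+\tilde X=(I+X^\sharp)(I+R),\qquad\|R\|\le\Pi\zeta.$$
If $\|R\|\le1/2$, then $\big|\log|\det(I+R)|\big|\le2n\|R\|$ and $\|(I+R)^{-1}-I\|\le2\|R\|$. Choose $\zeta=\varepsilon(NT\Gamma)^{-C}$ with $C$ large. Then $\log|\det(I+\tilde X)|$ and $(I+\tilde X)^{-1}$ are within $\varepsilon$ of their exact counterparts, and $\Lambda=O(L)$.

The vector $\tilde Xv$ is computed in a bounded number of stages. Each stage is a diagonal multiplication, a sum, or one of the three lines of (5). Collect all intermediate vectors and states in a vector $a$. The computation then reads
$$a=Ga+B_1v,\qquad \tilde Xv=B_2a,$$
where $G$ is strictly lower triangular when $a$ is listed in order of computation. Define
$$B=\begin{bmatrix}I&B_2\\-B_1&I-G\end{bmatrix}.$$
We have $\det(I-G)=1$, and the Schur complement of $I-G$ in $B$ is $I+B_2(I-G)^{-1}B_1=I+\tilde X$. This proves 3 and 4.

Partitioned by stages, $I-G$ is block triangular with a bounded number of blocks, all of norm at most $e^{O(L)}$. Each diagonal block is the identity or represents a state recursion. In the latter case its inverse has norm at most $q$, because the transitions are contractions. Hence $\|(I-G)^{-1}\|\le e^{O(L)}$. Since $\|(I+\tilde X)^{-1}\|\le\Pi$, the block inversion formula proves 2.

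Finally, sort the unknowns and the equations by arc. An equation of (5) involves only its own arc and an adjacent one, so $B$ becomes block tridiagonal. It has $q$ diagonal blocks, of size $O(n/q)=O(\min(r,n))$. This size is $O(L\log T)$: use the bound on $r$ if $\Lambda\le n$, and $n<\Lambda$ otherwise. This proves 1. The cost is that of the FFTs and of filling the band. The quadrature rule is needed only when $r<n$, and then it costs $O(r+L^2)=O(TL)$. ∎

**Theorem 4.2.** *Under Assumption 1, preprocess the data in $O((N+T)\log(N+T))$ operations, independently of the kernel. Then, for every ECLS kernel, a deterministic algorithm computes $\ell$ and $\hat g$ with error at most $\varepsilon$ in*
$$O(TL^2\log^2T)$$
*operations. The guarantee holds in floating point arithmetic with $O(L)$-bit numbers.*

*Proof.* The preprocessing computes $y^\top y$ and, by FFT, the vector $b$ and the autocorrelation of $u$. Given the kernel, proceed as follows.

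- Form $B$ for the accuracy $\varepsilon(NT\Gamma)^{-C}$, with $C$ large.
- Compute its QR factorization by Givens rotations, in the banded ordering. Read $\log|\det B|$ from the diagonal of the triangular factor.
- Compute $\bar Kb$ from (8) by FFT, and pad it to length $n$. Solve the system with matrix $B$ and right-hand side $(\Phi_n\bar Kb,0)$.
- Apply $\Phi_n^*$ to the first $n$ entries of the solution. Take the real parts of the first $T$ entries of the result as $\hat g$, and evaluate (1).

The accuracy follows from Theorem 4.1. Banded QR costs the size times the squared bandwidth, which gives the operation count.

Now let $\mathbf u$ be the unit roundoff. The FFT, Givens QR and triangular substitution have normwise backward errors bounded by $\mathbf u$ times a polynomial in the dimension [13, Chapters 8, 19 and 24]. The generators involve exponentials of modulus at most one and quotients whose denominators are at least a constant times $1/n$. They can therefore be computed with absolute error $e^{O(L)}\mathbf u$. By property 2, all these perturbations change the solution and the log-determinant by at most $e^{O(L)}\mathbf u$. Thus $\mathbf u=e^{-CL}$ suffices for a large constant $C$. ∎

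**Remark 1.** Suppose there are $p$ inputs, whose impulse responses have independent ECLS priors with possibly different decay rates. Then (8) holds with block matrices of circulants and $O(p)$ windows. The size and the bandwidth of $B$ grow by a factor $p$, so one evaluation costs $O(p^3TL^2\log^2T)$, with $\log p$ added to $L$. Taking past outputs as inputs covers ARX predictors and the nodes of a dynamic network.

## 5 Global search of the hyperparameters

Since $\ell$ is not convex, fast evaluation does not by itself locate the best hyperparameters. For this we use the filter structure of (4).

Fix a maximal order $\Delta$, on which the constants may now depend. Let $\Theta$ be the set of $\eta=(\delta,\lambda,\sigma^2,\alpha,\beta)$ with $\delta\in\{1,\dots,\Delta\}$ and with $(\lambda,\sigma^2,\alpha,\beta)$ in a given closed box contained in
$$[\Gamma^{-1},\Gamma]^2\times[0,1]\times[\Gamma^{-1},1-\Gamma^{-1}].$$
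The endpoints of the box are $O(L)$-bit numbers, and $|u(t)|,|y(t)|\le\Gamma$. On $\Theta$, Assumption 1 holds with a fixed power of $\Gamma$, which changes $L$ only by a constant factor. Put $a=-\log\beta$ and use the coordinates
$$x=\big(\log\lambda,\ \log\sigma^2,\ \log(1-\alpha+\Gamma^{-1}),\ \log a\big).$$
Each ranges over an interval of length $O(L)$.

**Lemma 5.1.** *There is $c>0$, depending only on $\Delta$, with the following property. For each $\delta\le\Delta$ and each point $x^\circ$ of the box, $\ell$ and $\hat g$ extend holomorphically to the polydisc*
$$|x_j-x_j^\circ|<c\quad(j=1,2,3),\qquad|x_4-x_4^\circ|<c/L,$$
*and are bounded there by $\Pi$.*

*Proof.* Take $c\le1/12$, and mark values at $x^\circ$ by the subscript $\circ$. In the polydisc,
$$|a-a_\circ|\le2ca_\circ/L,\qquad|\alpha-\alpha_\circ|\le2c(1-\alpha_\circ+\Gamma^{-1}).$$
Since $a_\circ\ge1/\Gamma$, we get $|\alpha|\le e^{2ca_\circ}$, and so $|h_j|\le(j+1)^{\delta-1}e^{2ca_\circ j}$. The $k$-th term of (4) is then bounded by $k^{2\Delta}e^{-a_\circ k/2}$. The same bound holds with $\beta_\circ$ in place of $\beta$. In particular, $K$ is holomorphic and bounded by $\Pi$.

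Let $\mathcal H_\alpha$ be the $\infty\times T$ matrix with entries $\theta_\circ^kh_{k-t}$, where $h_j=0$ for $j<0$. The generating function in (4) gives
$$\mathcal H_\alpha=(\mathcal I+\mathcal E)\mathcal H_{\alpha_\circ},\qquad\mathcal E=(\alpha-\alpha_\circ)\theta_\circ\mathcal S(\mathcal I-\alpha\theta_\circ\mathcal S)^{-1}.$$
Moreover,
$$1-\alpha_\circ\theta_\circ\ge\max\Big(1-\alpha_\circ,\frac1{2\Gamma}\Big)\ge\frac{1-\alpha_\circ+\Gamma^{-1}}3,$$
so $\|\mathcal E\|\le6c/(1-6c)$.

Let $\mathcal D$ be diagonal, with $k$-th entry $e^{-(a-a_\circ)k}$ for $k\le C_0L/a_\circ$ and $1$ otherwise. Then $\|\mathcal D-\mathcal I\|\le e^{2cC_0}-1$. Summing the termwise bound over $k>C_0L/a_\circ$ gives
$$\|K-\mathcal H_\alpha^\top\mathcal D\mathcal H_\alpha\|\le\Pi e^{-C_0L/4}.$$

Put $M=I+A\bar KA^\top$ and $\mathcal Y=(\lambda_\circ/\sigma_\circ^2)^{1/2}\mathcal H_{\alpha_\circ}A^\top$, which is real. Then $M_\circ=I+\mathcal Y^\top\mathcal Y$ and
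$$M=M_\circ+\mathcal Y^\top\mathcal E'\mathcal Y+R,\qquad\mathcal E'=\frac{\lambda\sigma_\circ^2}{\lambda_\circ\sigma^2}(\mathcal I+\mathcal E)^\top\mathcal D(\mathcal I+\mathcal E)-\mathcal I,$$
with $\|R\|\le\Pi e^{-C_0L/4}$. First choose $C_0$ so that $\|R\|\le1/4$. Then choose $c$ so that $\|\mathcal E'\|\le1/2$. Since $\|\mathcal YM_\circ^{-1/2}\|\le1$ and $M_\circ\succeq I$,
$$M=M_\circ^{1/2}(I+R')M_\circ^{1/2},\qquad\|R'\|\le3/4.$$
Hence $\|M^{-1}\|\le4$, and $\log\det M=\log\det M_\circ+\operatorname{tr}\log(I+R')$ is holomorphic and bounded by $\Pi$. The claim follows from $\hat g=\bar KA^\top M^{-1}y$ and $\ell=Nx_2+\log\det M+\sigma^{-2}y^\top M^{-1}y$. ∎

We can now apply the standard device of minimizing an interpolant [23].

**Theorem 5.1.** *For the kernels (4), with $\Delta$ fixed and $\Theta$ as above, a deterministic algorithm finds $\hat\eta\in\Theta$ with*
$$\ell(\hat\eta)\le\min_{\eta\in\Theta}\ell(\eta)+\varepsilon,$$
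*and computes $\hat g$ at $\hat\eta$ within $\varepsilon$, in $(N+T)L^{O(1)}$ bit operations. The search evaluates $\ell$ at $O(L^9)$ points that do not depend on the data.*

*Proof.* For each $\delta$, divide the box into $O(L^5)$ cells whose half-sides are at most half the radii in Lemma 5.1. By Cauchy's estimates, on each cell $\ell$ is within $\Pi2^{-k}$ of a polynomial of degree less than $k$ in each variable. Interpolation on the tensor Chebyshev grid has Lebesgue constant $O(\log^4k)$ [23]. So, for some $k=O(L)$, a set of $k^4$ evaluations of accuracy $e^{-O(L)}$ yields a polynomial within $\varepsilon/4$ of $\ell$ on the cell. After scaling the cell to $[-1,1]^4$, its coefficients can be taken with $O(L)$ bits. The grid points can also be rounded to $O(L)$ bits, because Lemma 5.1 bounds the derivatives of $\ell$.

The evaluations use Theorem 4.2, which needs $w$. Let $J$ be the $\delta\times\delta$ lower bidiagonal matrix with diagonal $(\alpha,1,\dots,1)$ and unit subdiagonal. With coordinate vectors $e_j$ and $v=J^{\delta-1}e_1$, we have $h_j=e_\delta^\top J^jv$. Therefore
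$$w(j)=\theta^{j+2}e_\delta^\top J^jZe_\delta,\qquad Z=\beta JZJ^\top+vv^\top.$$
The equation for $Z$ has fixed size and is solved in rational arithmetic. Since the powers of $J$ grow polynomially, $w(0),\dots,w(T-1)$ follow to the required accuracy in $O(T)$ operations on $O(L)$-bit numbers.

For a fixed number of variables, the feasibility of polynomial inequalities is decidable in time polynomial in their number, degree and bit length [18]. Each interpolant has size and Lipschitz constant at most $e^{O(L)}$. Bisection on its value, and then on the coordinates, finds a point within $\varepsilon/4$ of its minimum value using $O(L)$ such decisions.

Select the best of these points over all cells and orders. Its likelihood exceeds the minimum by at most $3\varepsilon/4$, and rounding it inside $\Theta$ adds at most $\varepsilon/4$. A last call to Theorem 4.2 gives $\hat g$. ∎

## 6 Recursive extension

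Suppose that $y(t)$ and $u(t)$ arrive at time $t$. Let $\ell_t$ be the negative log-marginal likelihood of the first $t$ outputs. Let $\hat y(t+1)$ and $v(t+1)$ be the predictive mean and variance of the next output, so that
$$\ell_t=\sum_{s\le t}\Big(\log v(s)+\frac{(y(s)-\hat y(s))^2}{v(s)}\Big).\tag{9}$$
The Kalman filter computes these quantities in $O(T^2)$ operations per sample. Fast least squares filters such as [22] rely on low displacement rank, and the online tuning of [19] takes local optimization steps. We obtain a polylogarithmic cost by not forming all $T$ coefficients at every sample.

**Theorem 6.1.** *Assume exact arithmetic and Assumption 1, with the horizon $N$ known in advance.*

*(a) For a fixed ECLS kernel and fixed $\lambda,\sigma^2$, the quantities $\hat y(t+1)$, $v(t+1)$ and $\ell_t$ can be computed at time $t$, within $\varepsilon$, in $O(L^2\log^5T)$ operations per sample in the worst case.*

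*(b) In the setting of Theorem 5.1, $L^{O(1)}$ operations per sample suffice to find $\hat\eta_t\in\Theta$ with $\ell_t(\hat\eta_t)\le\min_\Theta\ell_t+\varepsilon$, and to compute $\hat y(t+1)$ at $\hat\eta_t$ within $\varepsilon$.*

*Both algorithms need an initialization of $TL^{O(1)}$ operations.*

We use the following standard facts.

**Lemma 6.1** ([10, 11]). *Consider matrices of state dimension $O(\rho)$ on $q$ arcs, with $O(\rho)$ coordinates per arc. Under sums and products, state dimensions add at most. They do not increase under taking adjoints or submatrices, merging adjacent arcs in pairs, or inverting a positive definite matrix. The new generators, or the product with a vector, can be computed in $O(q\rho^3)$ operations.*

*Proof of Theorem 6.1.* For (a), rescale so that $\sigma=1$. We may assume $L\le T$, since otherwise the Kalman filter meets the bound. Let $M$ be the least power of two with $M\ge T$. Apply Proposition 3.1 with $n=8M$ and $\zeta=\varepsilon(NT\Gamma)^{-C}$, so that $r=O(L\log T)$. Each block of a stacked vector is transformed by the Fourier matrix of its own length.

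*Summaries.* Extend $g$ by zero, and let $\psi_\tau(j)=\sum_{s<\tau}u(s)g(\tau+j-s)$ be the response to past inputs. For $m=1,2,4,\dots,M$ and $\tau$ a multiple of $m$, define
$$\xi_{\tau,m}=\big(g(1),\dots,g(4m);\ \psi_\tau(1),\dots,\psi_\tau(4m)\big).$$
The *task* $(\tau,m)$ approximates, in the frequency domain, the mean and covariance of $\xi_{\tau,m}$ given the first $\tau$ outputs. Since
$$y(\tau+1)=\psi_\tau(1)+u(\tau)g(1)+e(\tau+1),$$
task $(\tau,1)$ provides the prediction and its variance.

*Top level.* For $m=M$, update $b$ and the input autocorrelation with the last $M$ samples, by FFT. Approximate both matrices in (8) for the first $\tau$ samples. Take Hermitian parts and add $\Pi\zeta I$, obtaining positive definite matrices $\tilde K$ and $\tilde Q$. By Lemma 6.1 and (2),
$$(\tilde K^{-1}+\tilde Q)^{-1}=(I+\tilde K\tilde Q)^{-1}\tilde K$$
has state dimension $O(r)$ and is within $\Pi\zeta$ of $(P\oplus0)^\sharp$. Applying it to the transformed $b$ approximates the mean.

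The map $g\mapsto\xi_{\tau,M}$ consists of a window and a Toeplitz matrix, and the latter is a circulant between two windows. Applying its approximation gives the moments of $\xi_{\tau,M}$ within $\Pi\zeta$. The computed covariance is positive semidefinite and has state dimension $O(r)$.

*Lower levels.* For $m<M$, the parent of task $(\tau,m)$ is $(\tau',2m)$, where
$$\tau'=2m\max(0,\lfloor\tau/2m\rfloor-1),\qquad d=\tau-\tau'\le3m.$$
On the indices $1,\dots,8m$, put
$$z=\psi_{\tau'}+\operatorname{Tpl}(u(\tau'),\dots,u(\tau-1),0,\dots,0)\,g.$$
Then $y(\tau'+j)=z(j)+e(\tau'+j)$ for $j\le d$, and $\psi_\tau(j)=z(d+j)$ for $j\le4m$. Thus the new outputs and the new summary are
$$y_{\rm new}=H\xi_{\tau',2m}+e,\qquad\xi_{\tau,m}=F\xi_{\tau',2m},$$
where $H$ and $F$ are built from a bounded number of circulants and windows. We pad $y_{\rm new}$ with zeros to length $4m$, and $H$ with zero rows. These extra observations are pure noise and do not affect the conditioning.

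Let $\tilde H,\tilde F$ be the approximations, of state dimension $O(r)$. Given the parent's computed moments $\tilde\mu,\tilde P$, set
$$Z=\begin{bmatrix}\tilde H\\\tilde F\end{bmatrix}\tilde P\begin{bmatrix}\tilde H\\\tilde F\end{bmatrix}^*+I,$$
$$\tilde\mu_{\rm new}=\tilde F\tilde\mu+Z_{21}Z_{11}^{-1}(\Phi_{4m}y_{\rm new}-\tilde H\tilde\mu),\qquad\tilde P_{\rm new}=([Z^{-1}]_{22})^{-1}-I.\tag{10}$$
These are the Gaussian conditioning formulas. Written this way, Lemma 6.1 shows that the state dimension grows only by an additive $O(r)$ per level. Hence all state dimensions are bounded by a power of two $\rho=O(L\log^2T)$.

*Cost.* Use $q=\max(1,m/\rho)$ arcs at level $m$, merging the parent's arcs when necessary. A task costs $O(m\rho^2)$. When $m<\rho$, dense algebra gives this bound. Run the tasks with $\tau=0$ as the initialization, and spread every other task over the sampling periods $\tau,\dots,\tau+m-1$. Its parent has finished by then, because $\tau'=0$ or $\tau'+2m\le\tau$. One task per level is active at a time, so each period costs $O(\rho^2\log T)=O(L^2\log^5T)$.

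*Error.* Follow the $k=\log_2M$ steps from a top-level task, with moments $\mu_0,P_0$, to task $(\tau,1)$. Let $\bar F=F_k\cdots F_1$. Let $\bar H$ stack the matrices $H_jF_{j-1}\cdots F_1$, and let $\bar y$ stack the corresponding observations. Successive conditioning equals joint conditioning, so the final moments are
$$\bar F\big(\mu_0+R(\bar y-\bar H\mu_0)\big),\qquad\bar F(P_0-R\bar HP_0)\bar F^*,\tag{11}$$
where $R=P_0\bar H^*(\bar HP_0\bar H^*+I)^{-1}$. The computed moments satisfy the same formulas with the approximate matrices, because (10) is exact conditioning in the perturbed complex Gaussian model.

A product of consecutive exact matrices $F_j$ is a single advance of the same form, with entries equal to $0$, $1$ or an input sample. Its norm is therefore at most $\Pi$. Expanding the perturbed product bounds its error by $\Pi((1+\Pi\zeta)^k-1)\le\Pi\zeta$. The same then holds for $\bar H$. The inverse in $R$ has norm at most one in both models, so the error in (11) is at most $\Pi\zeta$. Taking real parts, using (9) with $v(s)\ge1$, and choosing $C$ large proves (a).

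For (b), run this algorithm with accuracy $e^{-O(L)}$ at each of the $O(L^9)$ points of Theorem 5.1. Lemma 5.1 holds with the same bounds for every initial portion of the data. It also applies to $\hat y(t+1)$, which is a linear function of $\hat g$. At each time, interpolate and minimize $\ell_t$ as in Theorem 5.1, and evaluate the interpolant of $\hat y(t+1)$ at the selected point. ∎

## 7 Conclusions

For every input and every ECLS kernel, the marginal likelihood is determined, to any prescribed accuracy, by a narrow banded matrix in the frequency domain. This lowers the cost of an evaluation from cubic to nearly linear, with the same bound for SS as for the kernels with a closed form Cholesky factor. For TC and DC kernels of bounded order, the filter structure also permits global tuning over a box, both offline and recursively.

These are worst-case complexity bounds, and we report no numerical experiments. The constants are not optimized, the global search carries a high power of $L$, and the recursive algorithm is analyzed only in exact arithmetic.

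## References

1. S. Ambikasaran. Generalized Rybicki Press algorithm. *Numer. Linear Algebra Appl.*, 22, 2015.
2. B. Beckermann, D. Kressner, and H. Wilber. Compression properties for large Toeplitz-like matrices. arXiv:2502.09823, 2025.
3. F. P. Carli, T. Chen, and L. Ljung. Maximum entropy kernels for system identification. *IEEE Trans. Automat. Control*, 62, 2017.
4. S. Chandrasekaran, M. Gu, X. Sun, J. Xia, and J. Zhu. A superfast algorithm for Toeplitz systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 29, 2007.
5. L. Chen, T. Chen, U. Detha, and M. S. Andersen. Towards scalable kernel-based regularized system identification. In *IEEE Conf. Decision and Control*, 2023.
6. T. Chen. On kernel design for regularized LTI system identification. *Automatica*, 90, 2018.
7. T. Chen and M. S. Andersen. On semiseparable kernels and efficient implementation for regularized system identification and function estimation. *Automatica*, 132, 2021.
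8. T. Chen and L. Ljung. Implementation of algorithms for tuning parameters in regularized least squares problems in system identification. *Automatica*, 49, 2013.
9. T. Chen, H. Ohlsson, and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48, 2012.
10. P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.
11. Y. Eidelman and I. Gohberg. On a new class of structured matrices. *Integral Equations Operator Theory*, 34, 1999.
12. W. G. Gardner. Efficient convolution without input-output delay. *J. Audio Eng. Soc.*, 43, 1995.
13. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.
14. A. Marconato, M. Schoukens, and J. Schoukens. Filter-based regularisation for impulse response modelling. *IET Control Theory Appl.*, 11, 2017.
15. P. G. Martinsson, V. Rokhlin, and M. Tygert. A fast algorithm for the inversion of general Toeplitz matrices. *Comput. Math. Appl.*, 50, 2005.
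16. F. Matti, M. S. Andersen, T. Chen, and D. Kressner. Kernel-based linear system identification using augmented Krylov subspaces. arXiv:2605.08362, 2026.
17. G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46, 2010.
18. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13, 1992.
19. D. Romeres, G. Prando, G. Pillonetto, and A. Chiuso. On-line Bayesian system identification. In *European Control Conference*, 2016.
20. Z. Shen, Y. Xu, M. S. Andersen, and T. Chen. An efficient implementation for kernel-based regularized system identification with periodic input signals. In *IEEE Conf. Decision and Control*, 2023.
21. Z. Shen, J. Zhang, M. S. Andersen, and T. Chen. Numerically efficient and stable algorithms for kernel-based regularized system identification using Givens-vector representation. arXiv:2511.01534, 2025.
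22. D. T. M. Slock and K. Maouche. The fast subsampled-updating recursive least-squares (FSU RLS) algorithm for adaptive filtering based on displacement structure and the FFT. *Signal Processing*, 40, 1994.
23. L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
24. N. Yarvin and V. Rokhlin. An improved fast multipole algorithm for potential fields on the line. *SIAM J. Numer. Anal.*, 36, 1999.
25. M. Zorzi. A second-order generalization of TC and DC kernels. arXiv:2109.09562, 2021.
26. M. Zorzi and A. Chiuso. The harmonic analysis of kernel functions. *Automatica*, 94, 2018.
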